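# The Price of Client Dropout in Federated Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification in the federated model of Chen, Karthik, Tan and Chee, where each client holds a subset of $K$ arms and an arm is valued by averaging over the clients that hold it. We ask what is lost when clients may leave without notice. An algorithm has *price* $\rho$ if it certifies the best arms at error level $\delta$ whenever a planner who foresaw the departures could have reached level $\delta^\rho$. When all clients hold all arms, the optimal price is $1$. Over general overlap patterns, we show that it is $(1+\sqrt K)/2+O(K^{-1/2})$. We then require the stopping time to be within a factor $\alpha$ of optimal when nobody leaves. For sampling rules that do not depend on $\delta$, the optimal price is $\frac{2\alpha-1}{4\sqrt{\alpha(\alpha-1)}}\sqrt K+O_\alpha(1)$. For rules that may depend on $\delta$, it is $\Theta(\sqrt K(\alpha-1)^{-1/3})$ for $1<\alpha\le2$. The lower bounds allow unlimited communication. The algorithms communicate at exponential time instants and never re-plan after a departure.

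## 1 Introduction

In fixed-confidence best arm identification, a learner must name the arm with the largest mean, with error probability at most $\delta$, after as few samples as possible. As $\delta\to0$, a single learner attains the optimal stopping time by tracking an optimal allocation of pulls [2]. Chen, Karthik, Tan and Chee [1] carried this approach to clients with overlapping subsets of arms. Their algorithm, Het-TS, tracks an allocation read off from a positive eigenvector. This allocation divides the work on the assumption that every client stays until the end. We determine the cost of not knowing who will stay.

### 1.1 Problem Setup and Objective

Client $m$ holds a set $S_m$ of arms and pulls one of them at each step, until it leaves at a time that is not announced. The value of an arm is the average of its means at all clients that hold it. A departure does not change these values, so the remaining clients cannot replace the samples that a departed client failed to collect.

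After a departure, a given confidence level may be out of reach forever, and ratios of stopping times are then uninformative. We therefore compare the confidence that an algorithm reaches with the confidence that the same participation would have allowed in hindsight. We want the worst-case ratio of the two exponents, and its trade-off with the stopping time under full participation.

### 1.2 Motivating Examples

**Reviewing.** Each reviewer divides her time among several papers. If all reviewers of one paper are about to withdraw, they should concentrate on that paper. Nobody knows in advance which paper this will be.

**An affine plane.** Let the arms be the $q^2$ points of an affine plane, and let the clients be its lines. Suppose that all points have the same gap to an accurately known best arm. With $N_{i,m}$ pulls of point $i$ by line $m$, the variance of the estimate of point $i$ is proportional to $\sum_{m\ni i}1/N_{i,m}$.

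However the first $t$ steps are spent, this sum is at least $q(q+1)/t$ for some point. Let the $q+1$ lines through that point leave at time $t$. With foresight, each of them would have given a fraction $(q+1)/(2q)$ of its pulls to that point and $1/(2q)$ to each of its other points. As the remaining lines continue, every sum would then tend to $2q/t$. The lack of foresight costs a factor $(q+1)/2$. We show that, up to a vanishing additive term, no overlap pattern on as many arms is worse.

### 1.3 Contributions

Let $\rho^*(K,\alpha)$ be the optimal worst-case price among algorithms that are within a factor $\alpha$ of optimal when nobody leaves. Let $\rho^*_{\rm any}(K,\alpha)$ be the same quantity for *anytime* sampling rules, which do not depend on $\delta$. Section 2 gives the formal definitions. Put
$$\kappa_\alpha:=\frac{2\alpha-1}{2\sqrt{\alpha(\alpha-1)}}.$$

- With no constraint on the stopping time, both quantities equal $(1+\sqrt K)/2+O(K^{-1/2})$. An explicit rule attains this. It samples an arm in inverse proportion to its gap and to the number of clients that hold it.
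- For each $\alpha>1$, we show that $\rho^*_{\rm any}(K,\alpha)=\frac12\kappa_\alpha\sqrt K+O_\alpha(1)$. The guarantee of Het-TS approaches $\alpha=2$, and $\kappa_2<1.07$. Thus that guarantee is compatible with a nearly optimal price, although the price of Het-TS itself is unbounded already for four arms.
- We show that $\rho^*(K,\alpha)=\Theta(\sqrt K(\alpha-1)^{-1/3})$, uniformly in $K\ge4$ and $1<\alpha\le2$. Since $\kappa_\alpha$ grows as $(\alpha-1)^{-1/2}$, telling the sampling rule the value of $\delta$ changes the exponent of the trade-off. Exact asymptotic optimality rules out every bound on the price in terms of $K$.

For comparison, the elementary guarantees are $K$ for uniform sampling, and $K\alpha/(\alpha-1)$ for its mixture with the optimal allocation.

### 1.4 Related Works

**Federated bandits:** The closest work is [1]. We take from it the model, the hardness constant, the use of one global vector to describe all allocations, and exponential communication instants. Réda et al. [3] treat general weighted averages across agents and minimise the total number of pulls. In both works, all clients remain available.

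**Unreliable clients:** Wang et al. [4] study asynchronous agents that sample a common bandit, and Mitra et al. [5] handle adversarial clients through redundancy. In those models one client can stand in for another. Client unavailability is also studied in federated optimisation [6]. We know of no earlier comparison, in the present model, with a planner who knows the departures.

**Subpopulations:** Russac et al. [7] value arms by averages over subpopulations, which are either chosen or drawn from a known distribution. Qin and Russo [8] prove Bayesian regret bounds under arbitrary context sequences. In both, every arm is available in every subpopulation. In our setting this is the case in which the price is $1$ (Remark 2).

**Techniques:** Trade-offs between nominal and worst-case performance are familiar from online algorithms with predictions [9]. Tracking and forced exploration come from [2], and Lemma 3.1 is a change of measure in the style of [10]. Lemma 6.1 is a nonlinear relative of Buzano's inequality [11], and $\kappa_\alpha^2$ is the Kantorovich constant [12] of the interval $[\alpha-1,\alpha]$.

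## 2 Notations and Preliminaries

A *pattern* is a list $S_1,\dots,S_M\subseteq[K]$ that covers $[K]$ and has $|S_m|\ge2$. Let $M_i$ be the number of clients that hold arm $i$. A pull of arm $i$ at client $m$ returns an independent $\mathcal N(\mu_{i,m},1)$ observation. For an instance $v=(\mu_{i,m})$, put
$$\mu_i:=\frac1{M_i}\sum_{m:\,i\in S_m}\mu_{i,m},\qquad a_m^*:=\arg\max_{i\in S_m}\mu_i .$$
Let $\mathcal P$ be the set of instances in which every $a_m^*$ is unique. Let ${\rm Alt}(v)\subset\mathcal P$ consist of those whose tuple of best arms differs from $a^*(v)$. Throughout, $\ell:=\log(1/\delta)$, $a\wedge b$ is the coordinatewise minimum, and $\|\cdot\|$ is the spectral norm.

Let $\mathcal C(v)$ be the set of pairs $\{a_m^*,j\}$ with $m\in[M]$ and $j\in S_m\setminus\{a_m^*\}$. Every arm lies in such a pair. For $e=\{i,j\}\in\mathcal C(v)$ and an array $N=(N_{i,m})\ge0$, define
$$w_e:=\frac{2}{(\mu_i-\mu_j)^2},\qquad V_i(N):=\frac1{M_i^2}\sum_{m:\,i\in S_m}\frac1{N_{i,m}},\qquad R_e(N):=w_e\big(V_i(N)+V_j(N)\big),$$
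with $1/0=\infty$. Put $R(N):=\max_eR_e(N)$, written $R^v$ when the instance matters. The computation in [1, Appendix A], which does not use the normalisation of $N$, gives
$$\inf_{v'\in{\rm Alt}(v)}\sum_m\sum_{i\in S_m}N_{i,m}\frac{(\mu_{i,m}-\mu'_{i,m})^2}{2}=\frac1{R(N)}.\tag{1}$$
We call this quantity the *evidence* of $N$. For budgets $T\in(0,\infty)^M$, let
$$c^*(v,T):=\min\Big\{R(N):\ \sum_{i\in S_m}N_{i,m}\le T_m\text{ for all }m\Big\}.$$
The hardness constant of [1] is $c^*(v)=c^*(v,\mathbf 1)$. Let $\Gamma$ be the set of arrays $\omega\ge0$ with $\sum_{i\in S_m}\omega_{i,m}=1$ for all $m$, and write $T\omega:=(T_m\omega_{i,m})$.

A *departure vector* is a deterministic $L\in(\mathbb N\cup\{\infty\})^M$. Client $m$ is present at steps $1,\dots,L_m$. For each $\delta$, an algorithm specifies a sampling rule defined at all times, a stopping time $\tau$ and a recommendation $\hat a$. It knows the pattern and may be randomised. At step $t$, it may use all past observations and the presence of clients up to step $t$. We write $N(t)$ for its pull counts.

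An algorithm is *$\delta$-PAC* if $\mathbb P_{v,L}(\tau<\infty,\ \hat a\ne a^*(v))\le\delta$ for all $v\in\mathcal P$ and all $L$, and if $\tau<\infty$ almost surely when nobody leaves. All algorithms below are required to be $\delta$-PAC for every $\delta$.

**Definition 2.1.** An algorithm is *$\alpha$-optimal* if, when nobody leaves,
$$\limsup_{\delta\to0}\mathbb E_v[\tau]/\ell\le\alpha\,c^*(v)\qquad\text{for all }v\in\mathcal P.$$
It is *$\rho$-robust* if, for all $v\in\mathcal P$,
$$\lim_{\delta\to0}\ \sup\Big\{\mathbb P_{v,L}(\tau>t):\ (L,t)\text{ such that }c^*(v,L\wedge t)^{-1}\ge\rho\ell\Big\}=0.$$
It is *anytime* if its sampling rule does not depend on $\delta$.

The first notion is the asymptotic almost-optimality of [1, Theorem 5.2]. In the second, $c^*(v,L\wedge t)^{-1}$ is the most evidence that a planner knowing $v$ and $L$ could collect by time $t$.

**Definition 2.2.** The price $\rho^*(K,\alpha)$ is the infimum of those $\rho>0$ for which every pattern with at most $K$ arms admits an $\alpha$-optimal, $\rho$-robust algorithm. Restricting to anytime algorithms defines $\rho^*_{\rm any}(K,\alpha)$. The value $\alpha=\infty$ imposes no optimality constraint.

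## 3 Lower Bound: Converse

### 3.1 Evidence Is Necessary

The first lemma says that evidence $(1-o(1))\ell$ is needed with high probability, whatever the departures.

**Lemma 3.1.** For every $\delta$-PAC algorithm, every $v\in\mathcal P$ and all $C,\xi>0$,
$$\lim_{\delta\to0}\ \sup_L\ \mathbb P_{v,L}\Big(\tau\le C\ell,\ R(N(\tau))\ge\frac{1+\xi}{\ell}\Big)=0.$$

### 3.2 A Reduction to Designs

A *design* is a finite list $(A_m)_{m\in\mathcal D}$ of nonempty sets that cover a finite set $I$. For $D\subseteq\mathcal D$, put
$$H_D:=\sum_{m\in D}\mathbf 1_{A_m}\mathbf 1_{A_m}^\top,\qquad H:=H_{\mathcal D},\qquad \Sigma_i^D(n):=\sum_{m\in D:\,i\in A_m}\frac1{n_{i,m}}.$$
A *$\theta$-allocation* is an array $n\ge0$ with $\sum_{i\in A_m}n_{i,m}\le\theta$ for all $m\in\mathcal D$.

**Lemma 3.2.** For every design and every $\xi>0$, there are a pattern with $|I|+2$ arms and an instance $v\in\mathcal P$ with the following properties. The clients include $\mathcal D$, with $A_m\subset S_m$, and

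1. $R(N)\ge\Sigma_i^{\mathcal D}(N)$ for all $i\in I$ and all $N$;
2. $c^*(v,T)\le(1+\xi)\big\|\sum_{m\in\mathcal D}\mathbf 1_{A_m}\mathbf 1_{A_m}^\top/T_m\big\|$ whenever $\min_mT_m$ is attained in $\mathcal D$.

**Proposition 3.3.** Fix a design. Suppose that every pattern with $|I|+2$ arms admits an $\alpha$-optimal, $\rho$-robust algorithm.

(a) For every $\theta>0$, some $\theta$-allocation $n$ satisfies $\Sigma_i^D(n)\le1$ for all $i$ and all $D$ with $\rho\|H_D\|<\theta$.

(b) If $\theta\le\alpha\|H\|<\infty$, then $n$ can be chosen so that $n\le n'$, where $n'$ is an $\alpha\|H\|$-allocation with $\Sigma_i^{\mathcal D}(n')\le1$ for all $i$.

(c) If the algorithms are anytime and $\alpha<\infty$, then some $1$-allocation $\omega$ satisfies $\Sigma_i^{\mathcal D}(\omega)\le\alpha\|H\|$ and $\Sigma_i^D(\omega)\le\rho\|H_D\|$ for all $i$ and $D$.

### 3.3 Lower Bounds on the Price

**Theorem 3.4.** Let $K\ge4$.

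(i) With $k=K-2$ and $s=\lfloor\sqrt k\rfloor$,
$$\rho^*(K,\infty)\ge\frac{k-1}{s+k/s-2}=\frac{1+\sqrt K}{2}-O(K^{-1/2}).$$

(ii) For $1<\alpha<\infty$, we have $\rho^*_{\rm any}(K,\alpha)\ge\frac12\kappa_\alpha\sqrt K-O_\alpha(1)$.

(iii) For $1<\alpha\le2$, we have $\rho^*(K,\alpha)\ge\frac1{86}\sqrt K\,(\alpha-1)^{-1/3}$.

Each bound uses a single wave of simultaneous departures. The designs for (ii) and (iii) contain a hub arm, which is the bottleneck under full participation. An $\alpha$-optimal algorithm must spend a fixed share of its pulls on the hub, and this exposes the other arms.

**Remark 1.** For every $\rho$, there is a pattern with four arms on which no algorithm that samples like Het-TS until the first departure is $\rho$-robust. We verify this at the end of Appendix B.

## 4 The Robust Track-and-Stop (Rob-TS($\eta$)) Algorithm

The algorithm tracks a path of allocations, with time measured in units of about $\ell$.

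**Definition 4.1.** An *$(\alpha,\rho)$-plan* for $v$ is a family of nondecreasing functions $P_{i,m}:[0,\infty)\to[0,\infty)$, with $\sum_{i\in S_m}P_{i,m}(t)=t$, such that:

- **(P1)** For some $\omega\in\Gamma$ with $R(\omega)\le\alpha c^*(v)$, we have $P_{i,m}(t)=t\omega_{i,m}$ for all $t\ge\alpha c^*(v)$.
- **(P2)** The array $P(T):=(P_{i,m}(T_m))$ satisfies $R(P(T))\le1$ whenever $c^*(v,T)\le1/\rho$.

The plan is *linear* if $P_{i,m}(t)=t\omega_{i,m}$ for all $t$.

Call $u,v\in\mathcal P$ *$\theta$-close* if $\mathcal C(u)=\mathcal C(v)$ and $|\log(w_e(u)/w_e(v))|\le\theta$ for all $e$. In that case $R^u$ and $R^v$ differ by a factor of at most $e^\theta$, and so do $c^*(u,T)$ and $c^*(v,T)$.

The inputs are $\eta\in(0,1)$ and a measurable choice of a plan $P^u$ for each $u\in\mathcal P$. Put $\ell':=e^{4\eta}\ell$. A step $t$ is a *planning step* if $t$ is a perfect square, and a *testing step* otherwise.

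**Communication strategy:** At each instant $b$ of the form $\lceil e^{\eta r}\rceil$, $r\in\mathbb N$, the clients still present upload their counts and empirical means, separately for the two kinds of steps. The server keeps an instance called the *anchor*.

Suppose that all clients report at $b$, and that their planning observations define an empirical instance $\bar v(b)\in\mathcal P$. If there is no anchor, or if $\bar v(b)$ is not $2\eta$-close to it, then $\bar v(b)$ becomes the anchor and the server broadcasts its plan. In all other cases the anchor is unchanged.

**Sampling strategy at each client:** At planning steps, the client pulls its arms in cyclic order. It also keeps a *deficit* for each arm, initially zero. At a testing step $t$ with anchor $u$, it adds
$$\ell'\big[P^u_{i,m}(t/\ell')-P^u_{i,m}((t-1)/\ell')\big]\tag{2}$$
to the deficit of each $i\in S_m$. If there is no anchor, it adds $1/|S_m|$. It then pulls the arm with the largest deficit, breaking ties by index, and subtracts $1$ from that deficit.

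**Stopping and recommendation rules at the server:** Let $N$ and $\hat\mu_{i,m}$ be the testing counts and testing means in the latest upload of each client. Let $\hat\mu_i$ be the average of the $\hat\mu_{i,m}$ over the clients that hold $i$, and let $\beta(b):=\log(K^2b(b+1)/\delta)$. The server stops at the first instant $b$ at which every $S_m$ contains an arm $i$ with
$$\hat\mu_i-\hat\mu_j>\sqrt{2\beta(b)\big(V_i(N)+V_j(N)\big)}\qquad\text{for all }j\in S_m\setminus\{i\}.\tag{3}$$
It recommends these arms.

## 5 Results on the Performance of Rob-TS($\eta$)

**Theorem 5.1.** If every $P^u$ is an $(\alpha,\rho)$-plan, then Rob-TS($\eta$) is $\delta$-PAC, $e^{10\eta}\alpha$-optimal and $e^{10\eta}\rho$-robust. When nobody leaves, it uses $O(\log\log(1/\delta))$ communication rounds in expectation. If the plans are linear, it is anytime.

The algorithm loses the observations that a client collects after its last upload, while the benchmark counts them. The factor $e^{10\eta}$ includes this loss. It remains to construct good plans, which is a deterministic problem.

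## 6 Solving the Robust Allocation

Fix $v\in\mathcal P$. For $\lambda\in[0,\infty)^{\mathcal C(v)}$ and $g\in(0,\infty)^K$, define
$$|\lambda|:=\sum_e\lambda_e,\qquad x_i(\lambda):=\Big(\sum_{e\ni i}\lambda_ew_e\Big)^{1/2},\qquad \omega^g_{i,m}:=\frac{g_i/M_i}{\sum_{j\in S_m}g_j/M_j}.$$
In the language of [1], $\omega^g$ is the balanced allocation with global vector $(g_i/M_i)$. The next inequality controls it for all budgets at once.

**Lemma 6.1.** Let $\nu,\lambda\ge0$ and $g>0$ satisfy $x(\nu)\le g\le x(\lambda)$ coordinatewise. Then, for every $T$,
$$\sum_e\nu_eR_e(T\omega^g)\le\frac{|\nu|+\sqrt{|\nu|\,|\lambda|}}{2}\;c^*(v,T).$$

Let $\Delta_i$ be the smallest gap among the pairs of $\mathcal C(v)$ that contain $i$, as in [1]. Put $g^0_i:=\sqrt2/\Delta_i$ and $\omega^0:=\omega^{g^0}$, so that $\omega^0_{i,m}\propto1/(M_i\Delta_i)$.

Order the pairs by decreasing $w_e$, breaking ties in a fixed way, and let each arm select the first pair that contains it. Let $\lambda^0$ be the indicator of the selected pairs. The first pair is selected by both of its arms, so
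$$|\lambda^0|\le K-1,\qquad x(\mathbf 1_e)\le g^0\le x(\lambda^0)\quad\text{for every }e.\tag{4}$$

Let $\Phi(\lambda):=\sum_m\big(\sum_{i\in S_m}x_i(\lambda)/M_i\big)^2$. This function is concave, being a nonnegative combination of geometric means of linear functions. For $\alpha>1$, we replace the eigenvector problem of [1] by one of two convex programs:
$$\min_{\lambda\ge\lambda^0}\ \ |\lambda|-\frac{\Phi(\lambda)}{\alpha c^*(v)},\tag{5}$$
$$\min_{\lambda\ge0}\ \ |\lambda|-\frac{\Phi(\lambda)}{\alpha c^*(v)}-\sum_{i=1}^K\log x_i(\lambda)^2.\tag{6}$$
We take the minimisers of least Euclidean norm, which is a measurable choice.

**Theorem 6.2.** Let $\rho_0:=(1+\sqrt{K-1})/2$ and $1<\alpha<\infty$.

(i) The allocation $\omega^0$ gives a linear $(\rho_0,\rho_0)$-plan.

(ii) If $\lambda$ solves (5), then $\omega^{x(\lambda)}$ gives a linear $\big(\alpha,\ (1+\kappa_\alpha\sqrt{K-1})/2\big)$-plan.

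(iii) Let $\lambda$ solve (6), and put $\omega:=\omega^{x(\lambda)}$ and $t^\circ:=\alpha c^*(v)$. Define
$$P_{i,m}(t):=\begin{cases}\min\{t^\circ\omega_{i,m},\ \theta_m(t)\,\omega^0_{i,m}\},&t\le t^\circ,\\ t\,\omega_{i,m},&t\ge t^\circ,\end{cases}$$
where $\theta_m(t)$ is the smallest number for which $\sum_iP_{i,m}(t)=t$. Then $P$ is an $(\alpha,\rho)$-plan with
$$\rho=\rho_0+\frac12+\Big(\frac{\rho_0K\alpha}{4(\alpha-1)}\Big)^{1/3}.$$

The plan in (iii) follows the inverse-gap proportions until an arm has received its final quota. Reordering the pulls in this way requires knowing the horizon, and hence $\delta$.

Apply Theorem 5.1 to these plans, with $e^{-10\eta}\alpha$ in place of $\alpha$, and let $\eta\to0$. Together with Theorem 3.4, this gives our main result.

**Corollary 6.3.** Let $K\ge4$. Then
$$\frac{1+\sqrt K}{2}-O(K^{-1/2})\ \le\ \rho^*(K,\infty)\ \le\ \rho^*_{\rm any}(K,\infty)\ \le\ \frac{1+\sqrt{K-1}}2 .$$
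For $1<\alpha<\infty$,
$$\frac{\kappa_\alpha\sqrt K}{2}-O_\alpha(1)\ \le\ \rho^*_{\rm any}(K,\alpha)\ \le\ \frac{1+\kappa_\alpha\sqrt{K-1}}{2}.$$
For $1<\alpha\le2$,
$$\frac{\sqrt K}{86\,(\alpha-1)^{1/3}}\ \le\ \rho^*(K,\alpha)\ \le\ \frac{2\sqrt K}{(\alpha-1)^{1/3}}.$$
In particular, $\rho^*(K,1)=\infty$.

The last upper bound uses $\rho_0+\frac12\le\sqrt K$, which holds for $K\ge4$.

**Remark 2.** The price comes from unequal arm sets. Suppose that $S_m=[K]$ for all $m$. Replace the proportions of every client by the average of the clients' proportions, weighted by $1/T_m$. By Jensen's inequality, no $V_i$ increases. For common proportions $\omega$, we have $R(T\omega)=R(\omega)\,M^{-1}\sum_m1/T_m$. Hence one allocation is optimal for all $T$, and a linear $(1,1)$-plan exists. A similar product form appears in the Gaussian case of [7].

## 7 Concluding Remarks and Future Work

We found the worst-case price of dropout up to a vanishing additive term. We also found its trade-off with the stopping time, with the exact leading constant for anytime rules and up to universal constants for general rules. The exact constant in the general case remains open. Our results are asymptotic in $\delta$, and the lower bounds place no limit on the number of clients. It would be interesting to determine the price of a given pattern, such as the cyclic patterns in the experiments of [1].

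## Appendix A: Proof of Lemma 3.1

Fix $\gamma\in(1/(1+\xi),1)$. The function $1/R$ is continuous on the closed orthant. So the arrays $n$ with entries in $[0,C]$ and $R(n)\ge1+\xi$ form a compact set. For $v'\in{\rm Alt}(v)$, put
$$d_{v'}(n):=\sum_m\sum_{i\in S_m} n_{i,m}\frac{(\mu_{i,m}-\mu'_{i,m})^2}{2}.$$
By (1), the open sets $\{d_{v'}<\gamma\}$ cover this compact set, and hence finitely many of them do. It therefore suffices to bound, for one fixed $v'$, the probability of
$$E:=\{\tau\le C\ell,\ d_{v'}(N(\tau))<\gamma\ell\}.$$

The log-likelihood ratio of $v$ to $v'$ at time $t$ equals $d_{v'}(N(t))+W_t$. Under $v$, the process $W$ is a martingale with $\mathbb E W_t^2=O(t)$, uniformly in $L$. By Kolmogorov's inequality, $\max_{t\le C\ell}W_t\le(1-\gamma)\ell/2$ except with probability $O(1/\ell)$. Also, the algorithm stops with $\hat a\neq a^*(v)$ with probability at most $\delta$. Changing measure on the rest of $E$ gives
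$$\mathbb P_{v,L}(E)\le\delta+O(1/\ell)+e^{(1+\gamma)\ell/2}\,\mathbb P_{v',L}\big(\tau<\infty,\ \hat a=a^*(v)\big)\le\delta+O(1/\ell)+\delta^{(1-\gamma)/2}.$$
This tends to zero uniformly in $L$. ∎

## Appendix B: Proofs of Lemma 3.2 and Proposition 3.3

**Proof of Lemma 3.2.** Add two arms $0$ and $0'$. Put $S_m:=A_m\cup\{0\}$ for $m\in\mathcal D$, and add $J$ clients that hold $\{0,0'\}$. Set $\mu_{0,m}=0$, $\mu_{0',m}=-1$, and $\mu_{i,m}=-\sqrt2/M_i$ for $i\in I$. Arm $0$ is best at every client, and
$$R_{\{0,i\}}=\Sigma_i^{\mathcal D}+M_i^2V_0,\qquad R_{\{0,0'\}}=2(V_0+V_{0'}).$$
This proves the first claim.

For the second, let $W:=\sum_{m\in\mathcal D}\mathbf 1_{A_m}\mathbf 1_{A_m}^\top/T_m$ and $\gamma:=(1+\xi/2)\|W\|$. The vector $y:=\sum_{r\ge0}(W/\gamma)^r\mathbf 1$ is positive and satisfies $Wy\le\gamma y$.

Let each $m\in\mathcal D$ give a fraction $J^{-1/2}$ of its budget to arm $0$ and divide the rest in proportion to $y$. Let the new clients divide their budgets equally. Then
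$$\Sigma_i^{\mathcal D}=\frac{(Wy)_i}{(1-J^{-1/2})\,y_i}\le\frac{\gamma}{1-J^{-1/2}},\qquad \max\{V_0,V_{0'}\}\le\frac{|\mathcal D|\sqrt J+2J}{J^2\min_mT_m}.$$
Some diagonal entry of $W$ is at least $1/\min_mT_m$, so $1/\min_mT_m\le\|W\|$. For $i\in I$, the number $M_i$ does not depend on $J$. The claim follows for all large $J$, uniformly in $T$. ∎

**Proof of Proposition 3.3.** Fix $\xi>0$ and take the instance from Lemma 3.2. Consider the counts $N(t)$ when nobody leaves. Let $t=t(\delta)$ satisfy $t/\ell\to\vartheta\in(0,\infty)$. We first prove two facts.

**(F1)** If $D\ne\emptyset$ and $\vartheta>(1+\xi)\rho\|H_D\|$, then $\max_i\Sigma_i^D(N(t))\le(1+\xi)/\ell$ with probability tending to one.

To see this, let $L_m=t$ on $D$ and $L_m=\infty$ elsewhere. For a large constant $C$ and small $\delta$, Lemma 3.2 gives
$$c^*(v,L\wedge\lfloor C\ell\rfloor)\le(1+\xi)\Big(\frac{\|H_D\|}{t}+\frac{\|H\|}{\lfloor C\ell\rfloor}\Big)\le\frac1{\rho\ell}.$$
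By robustness and Lemma 3.1, we have $\tau\le C\ell$ and $R(N(\tau))\le(1+\xi)/\ell$ with probability tending to one under $L$. Clients in $D$ make no pulls after $t$, so
$$\Sigma_i^D(N(t))\le\Sigma_i^D(N(\tau))\le R(N(\tau)).$$
Finally, $N(t)$ has the same law under $L$ as when nobody leaves.

**(F2)** If $\vartheta>(1+\xi)\alpha\|H\|$, then $\max_i\Sigma_i^{\mathcal D}(N(t))\le(1+\xi)/\ell$ with probability bounded away from zero as $\delta\to0$.

Indeed, $c^*(v)\le(1+\xi)\|H\|$, so Markov's inequality gives $\liminf\mathbb P(\tau\le t)>0$. Now apply Lemma 3.1, and use $R(N(t))\le R(N(\tau))$ on $\{\tau\le t\}$.

For (a) and (b), take $t=\lceil(1+2\xi)\theta\ell\rceil$. For (b), also take $t'=\lceil(1+2\xi)\alpha\|H\|\ell\rceil$. There are finitely many sets $D$. So for small $\delta$, some outcome satisfies the event of (F1) at $t$ for all relevant $D$ and, in case (b), the event of (F2) at $t'$. Restricted to the design, $n=N(t)/\ell$ and $n'=N(t')/\ell$ satisfy $n\le n'$ and the other required inequalities up to a factor $1+3\xi$. Let $\xi\to0$ and take a limit point.

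For (c), the law of $N(t)$ does not depend on $\delta$. For large $t$, apply (F1) to each nonempty $D$ with $\ell=t/((1+2\xi)\rho\|H_D\|)$, and apply (F2) with $\ell=t/((1+2\xi)\alpha\|H\|)$. These events have a common outcome. For that outcome, $\omega=N(t)/t$ satisfies the claim up to a factor $(1+\xi)(1+2\xi)$. Let $\xi\to0$ as before. ∎

**Verification of Remark 1.** Take one client $m_0$ with $A_{m_0}=\{1,2\}$ and $Q$ clients with $A_m=\{2\}$. Apply Lemma 3.2 with $\xi=1$.

By [1, Theorem 6.2 and Lemma G.4], the proportions of Het-TS converge almost surely to an allocation $\widetilde\omega$ that equalises $V_i/\Delta_i^2$ over connected arms. Here $2V_i/\Delta_i^2=\Sigma_i^{\mathcal D}$ for $i\in\{1,2\}$, so
$$1/\widetilde\omega_{1,m_0}=\Sigma_2^{\mathcal D}(\widetilde\omega)\ge Q+1.$$
For $D=\{m_0\}$ we have $\|H_D\|=2$. Thus (F1), which uses only robustness, gives $(Q+1)/\vartheta\le2$ for every $\vartheta>4\rho$. Hence $\rho\ge(Q+1)/8$. ∎

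## Appendix C: Proof of Theorem 3.4

Our designs have *contenders* $1,\dots,k$ and possibly a *hub* $\star$. A *class of type $(s,\chi)$*, with $\chi\in\{0,1\}$, is a set $\mathcal G$ of clients in which every $s$-subset of $[k]$ occurs equally often as $A_m\cap[k]$. Its members hold the hub if and only if $\chi=1$. Let $\mathcal G(i)$ be the members that hold contender $i$, so that $|\mathcal G(i)|=|\mathcal G|s/k$.

Suppose that the total allocation to contenders, averaged over the members of $\mathcal G$, is at most $\phi$. By Cauchy–Schwarz,
$$\frac1k\sum_{i=1}^k\Sigma_i^{\mathcal G(i)}\ \ge\ \frac{|\mathcal G|\,s^2}{k\phi}=|\mathcal G(1)|\,\frac s\phi .\tag{7}$$

For disjoint classes $\mathcal G_j$ of types $(s_j,\chi_j)$, we have
$$\|H_{\bigcup_j\mathcal G_j}\|=\Big\|\sum_j|\mathcal G_j|\,y_jy_j^\top\Big\|,\qquad \|H_{\bigcup_j\mathcal G_j(i)}\|=\Big\|\sum_j|\mathcal G_j(i)|\,z_jz_j^\top\Big\|,\tag{8}$$
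where
$$y_j=\Big(\frac{s_j}{\sqrt k},\ \chi_j\Big),\qquad z_j=\Big(1,\ \frac{s_j-1}{\sqrt{k-1}},\ \chi_j\Big),$$
and the middle entry of $z_j$ is $0$ if $k=1$.

To verify (8), note that both matrices on the left sides are nonnegative. The first commutes with all permutations of the contenders, and the second with those that fix $i$. Averaging a nonnegative top eigenvector therefore gives an invariant top eigenvector. On invariant vectors, the linear form $\langle\mathbf 1_{A_m},\cdot\rangle$ has coordinates $y_j$, respectively $z_j$, in the natural orthonormal basis.

In each part below, $\rho$ is any number larger than the price in question, so that Proposition 3.3 applies.

**Part (i).** Take $k=K-2$, no hub, and one class $\mathcal G$ of type $(s,0)$. Put $d:=|\mathcal G(1)|$. By (8),
$$\|H_{\mathcal G(i)}\|=d\Big(1+\frac{(s-1)^2}{k-1}\Big).$$
For every $\theta>\rho\|H_{\mathcal G(i)}\|$, Proposition 3.3(a) and (7) give $ds/\theta\le1$. Hence
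$$\rho\ge\frac{s}{1+(s-1)^2/(k-1)}=\frac{k-1}{s+k/s-2}.$$
The asymptotic form follows from $s+k/s=2\sqrt k+(\sqrt k-s)^2/s$. Since $(s-1)^2\le k-1$, the bound is also at least $s/2\ge\sqrt K/5$.

**Part (ii).** Put $\kappa:=\kappa_\alpha$, $\sigma:=\sqrt{1-1/\alpha}$ and $p:=1/(2\alpha-1)$. Direct substitution gives
$$\alpha(1+\sigma^2)=\frac1p,\qquad (1-p)\kappa=\sigma,\qquad(1+p)\sigma=\frac1\kappa.\tag{9}$$
Let $k=K-3$, which we may assume to be large. Implied constants depend only on $\alpha$.

The design has a class $\mathcal A$ of type $(\lceil\kappa\sqrt k\rceil,0)$ and equally large classes $\mathcal B_1,\dots,\mathcal B_J$ of type $(\lceil\sigma\sqrt k\rceil,1)$. Put $d:=|\mathcal A(1)|+|\mathcal B_1(1)|$, and choose the sizes so that $|\mathcal B_1(1)|/d=p+O(1/k)$. Then choose $J$ so large that, by (8),
$$\|H\|\le J|\mathcal B_1|\big(1+\sigma^2+O(k^{-1/2})\big).$$

Take $\omega$ from Proposition 3.3(c). Let $\phi$ be the total allocation to contenders, averaged over the clients of all the $\mathcal B_j$. By Jensen's inequality,
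$$\frac{J|\mathcal B_1|}{1-\phi}\le\Sigma_\star^{\mathcal D}(\omega)\le\alpha\|H\|.$$
By (9), this gives $\phi\le1-p+O(k^{-1/2})$.

Some class $\mathcal B_j$ has average at most $\phi$. Put $D(i):=\mathcal A(i)\cup\mathcal B_j(i)$. Apply (7) to $\mathcal A$ with bound $1$, and to $\mathcal B_j$ with bound $\phi$. It follows that some contender $i$ has
$$\frac{\Sigma_i^{D(i)}(\omega)}{d}\ge(1-p)\kappa\sqrt k+p\,\frac{\sigma\sqrt k}{1-p}-O(1)=\kappa\sqrt k-O(1).$$

On the other hand, (8) gives $\|H_{D(i)}\|/d=\|Z\|+O(k^{-1/2})$, where
$$Z:=(1-p)zz^\top+p\,z'z'^\top,\qquad z=(1,\kappa,0),\qquad z'=(1,\sigma,1).$$
Let $y:=(1,1/\kappa,p)$. By (9),
$$\langle z,y\rangle=\langle z',y\rangle=2,\qquad (1-p)z+pz'=y.$$
Thus $Zy=2y$. As $Z$ is nonnegative and $y$ is positive, $\|Z\|=2$. The inequality $\Sigma_i^{D(i)}(\omega)\le\rho\|H_{D(i)}\|$ now gives $\rho\ge\kappa\sqrt k/2-O(1)$.

**Part (iii).** If $\alpha-1\ge1/64$, the bound $\sqrt K/5$ from part (i) suffices. Otherwise, choose a rational $p$ with $(\alpha-1)^{1/3}\le p\le1/4$. Put $s:=\lfloor\sqrt{K-3}\rfloor$ and $k:=s^2$.

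For a suitably divisible integer $Q$, take three classes:

- $\mathcal A$, of type $(s,0)$ and size $pQ$;
- $\mathcal B$, of type $(s,1)$ and size $pQ$;
- a class of type $(0,1)$ and size $(1-p)Q$.

By (8),
$$\frac{\|H\|}{Q}=\left\|\begin{pmatrix}2p&p\\p&1\end{pmatrix}\right\|\le1+\frac{p^2}{1-2p}\le1+p^2+4p^3 .$$
Since $\alpha\le1+p^3$, we get $Q\le\alpha\|H\|\le Q(1+p^2+6p^3)$.

Take $n\le n'$ from Proposition 3.3(b) with $\theta=Q/7$. Exactly $Q$ clients hold the hub, and $\Sigma_\star^{\mathcal D}(n')\le1$. So $n'$ allocates at least $Q^2$ to the hub in total. The clients of $\mathcal B$ therefore allocate at most $Q^2(p^2+6p^3)$ to contenders under $n'$, and hence also under $n$. Their average is at most $Qp(1+6p)$.

With $D(i):=\mathcal A(i)\cup\mathcal B(i)$, inequality (7) gives
$$\frac1k\sum_{i=1}^k\Sigma_i^{D(i)}(n)\ge7p+\frac1{1+6p}\ge1+p>1.$$
By the defining property of $n$, some $i$ has $\rho\|H_{D(i)}\|\ge Q/7$.

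In (8), the vector $z_j$ has squared length at most $2$ for $\mathcal A$ and at most $3$ for $\mathcal B$. So $\|H_{D(i)}\|\le5pQ/s$, and therefore $\rho\ge s/(35p)$. Let $p\downarrow(\alpha-1)^{1/3}$, and use $s\ge\sqrt{K/6}$ and $35\sqrt6<86$. ∎

## Appendix D: Proof of Theorem 5.1

Below, $c$ and $C$ are positive constants that may depend on $v$, the pattern, $\eta$, $\alpha$ and $\rho$, but not on $\delta$ or $L$. Counts refer to testing steps. Since every arm lies in a pair,
$$N_{i,m}\ge c/R^v(N)\qquad\text{for all }i,m\text{ and }N.\tag{10}$$

**Step 1: Correctness.** Generate all planning observations in advance and condition on them. Given $L$, all pulls are then deterministic. So at any instant with positive counts, $\hat\mu_i-\hat\mu_j$ is Gaussian with mean $\mu_i-\mu_j$ and variance $V_i(N)+V_j(N)$.

An error requires the inequality in (3) to hold for some pair with $\mu_i<\mu_j$. This has probability at most $\sum_bK^2e^{-\beta(b)}\le\delta$. A union bound over $\mathcal C(v)$ similarly shows that, whenever the server's counts at instant $b$ satisfy $1/R^v(N)\ge\beta(b)$,
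$$\mathbb P(\tau>b\mid\text{planning observations})\le K^2\exp\Big(-\big(R^v(N)^{-1/2}-\beta(b)^{1/2}\big)^2\Big).\tag{11}$$

**Step 2: Tracking.** The increments (2) form a probability vector. After each step, the deficits sum to zero. Each deficit exceeds $-1$, because only an arm with positive deficit is pulled. Hence every deficit is less than $K$.

**Step 3: The anchor settles.** Consider the run without departures. Let $t_0$ be the first communication instant from which on $\bar v(b)$ is always defined and $\eta$-close to $v$. At instant $b$, each arm has at least $\lfloor\sqrt b/K\rfloor$ planning observations at each client that holds it. Closeness therefore fails with probability at most $Ce^{-c\sqrt b}$, and $\mathbb E t_0^2<\infty$.

After $t_0$, the anchor is $3\eta$-close to $v$. An anchor adopted at or after $t_0$ is $2\eta$-close to all later estimates, so it is never replaced. Thus the anchor equals a fixed instance $u$ after an almost surely finite time $t_1\ge t_0$. The law of $t_1$ does not depend on $\delta$.

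**Step 4: A sufficient condition for stopping.** Let $t\le\ell^{3/2}$, and suppose that $L_m\wedge t\ge c\ell$ for all $m$. Let $T_m$ be the last communication instant not exceeding $L_m\wedge t$. For small $\delta$,
$$T_m\ge e^{-2\eta}(L_m\wedge t).\tag{12}$$
We claim that $\mathbb P_{v,L}(\tau>t)\to0$, uniformly over such $(L,t)$, provided that
$$R^u\big(P^u(T/\ell')\big)\le1\qquad\text{for every }u\text{ that is }3\eta\text{-close to }v.\tag{13}$$

The event $\{t_1\le\sqrt\ell\}$ has probability tending to one. On it, the anchor is $u$ after time $\sqrt\ell$ under $L$ as well, since departures come later and only freeze the anchor. Put $\widetilde N:=\ell'P^u(T/\ell')$. By (13),
$$R^v(\widetilde N)\le e^{3\eta}/\ell'=e^{-\eta}/\ell.$$
By (10), every entry of $\widetilde N$ is at least $c\ell$.

Let $b$ be the last communication instant not exceeding $t$. There are at most $\ell^{3/4}$ planning steps up to $t$. By Step 2, the server's counts at $b$ satisfy
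$$N_{i,m}\ge\widetilde N_{i,m}-\sqrt\ell-\ell^{3/4}-K=(1-o(1))\widetilde N_{i,m}.$$
Hence $1/R^v(N)\ge(1-o(1))e^\eta\ell$, while $\beta(b)=(1+o(1))\ell$. The claim follows from (11).

**Step 5: Robustness.** Suppose that $c^*(v,L\wedge t)\le e^{-10\eta}/(\rho\ell)$. By (10), $L_m\wedge t\ge c\ell$ for all $m$.

Since $R(N\wedge N')\le R(N)+R(N')$, we have
$$c^*(v,T\wedge T')\le c^*(v,T)+c^*(v,T').$$
So replacing $t$ by $t\wedge\lfloor\ell^{3/2}\rfloor$ increases $c^*(v,L\wedge t)$ by only $O(\ell^{-3/2})$. We may therefore assume that $t\le\ell^{3/2}$ and $c^*(v,L\wedge t)\le e^{-9\eta}/(\rho\ell)$.

If $u$ is $3\eta$-close to $v$, then (12) gives
$$c^*(u,T/\ell')\le e^{3\eta}\cdot e^{2\eta}\cdot e^{4\eta}\ell\cdot c^*(v,L\wedge t)\le1/\rho .$$
Now (P2) gives (13), and Step 4 applies.

**Step 6: Optimality.** Suppose that nobody leaves, and put $t:=\lceil e^{9\eta}\alpha c^*(v)\ell\rceil$. The $T_m$ are all equal, and by (12),
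$$T_m/\ell'\ge e^{3\eta}\alpha c^*(v)\ge\alpha c^*(u).$$
So (P1) gives (13), and $\mathbb P(\tau>t)\to0$.

It remains to control the tail. After step $\max\{t_0,t+1\}$, property (P1) shows that every increment (2) is an allocation $\omega$ with $R^v(\omega)\le e^{6\eta}\alpha c^*(v)$. By (10), its entries are at least $c$. So at every instant $b\ge C(1+\ell+t_0)$, we have $1/R^v(N)\ge cb\ge4\beta(b)$. The right side of (11) is then at most $K^2e^{-cb/4}$.

Consecutive communication instants have bounded ratio. It follows that $\mathbb E\tau^2\le C(1+\ell)^2$ for every $\delta$. In particular, $\tau<\infty$ almost surely, and
$$\mathbb E\tau\le t+\sqrt{\mathbb E\tau^2\;\mathbb P(\tau>t)}=t+o(\ell).$$

The number of communication rounds is at most $\eta^{-1}\log\tau$, whose expectation is $O(\log\ell)$ by Jensen's inequality. Finally, for linear plans the increments (2) do not depend on $\delta$, so the algorithm is anytime. ∎

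## Appendix E: Proofs of Lemma 6.1 and Theorem 6.2

Define the positive semidefinite form
$$B_T(x,y):=\sum_m\frac1{T_m}\Big(\sum_{i\in S_m}\frac{x_i}{M_i}\Big)\Big(\sum_{i\in S_m}\frac{y_i}{M_i}\Big).$$
It is nondecreasing in each argument on nonnegative vectors. Substituting the definition of $\omega^g$ gives
$$V_i(T\omega^g)=B_T(\mathbf 1_i,g)/g_i.\tag{14}$$
Let $N$ attain $c^*(v,T)$. For every $\lambda\ge0$, applying Cauchy–Schwarz at each client gives
$$|\lambda|\,c^*(v,T)\ge\sum_e\lambda_eR_e(N)=\sum_m\sum_{i\in S_m}\frac{x_i(\lambda)^2}{M_i^2N_{i,m}}\ge B_T\big(x(\lambda),x(\lambda)\big).\tag{15}$$

**Proof of Lemma 6.1.** We may assume that $\nu\ne0$. Put $y_i:=x_i(\nu)^2/g_i$, so that $y_i\le x_i(\nu)$. By (14), the left side of the lemma equals $B_T(y,g)$.

For $a>0$,
$$(ay_i+g_i)^2\le(a^2+2a)\,x_i(\nu)^2+x_i(\lambda)^2=x_i\big((a^2+2a)\nu+\lambda\big)^2 .$$
Positive semidefiniteness, monotonicity and (15) now give
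$$4a\,B_T(y,g)\le B_T(ay+g,\,ay+g)\le\big((a^2+2a)|\nu|+|\lambda|\big)\,c^*(v,T).$$
Take $a=\sqrt{|\lambda|/|\nu|}$. ∎

**Proof of Theorem 6.2.** Write $c^*:=c^*(v)$. A linear plan satisfies (P2) if $R(T\omega)\le\rho\,c^*(v,T)$ for all $T$.

Note that $\Phi(\lambda)=B_{\mathbf 1}(x(\lambda),x(\lambda))$, so (15) gives $\Phi(\lambda)\le c^*|\lambda|$. Whenever $x(\lambda)>0$, identity (14) gives
$$\frac{\partial\Phi}{\partial\lambda_e}=R_e\big(\omega^{x(\lambda)}\big),\qquad\sum_e\lambda_eR_e\big(\omega^{x(\lambda)}\big)=\Phi(\lambda).\tag{16}$$
Since $\alpha>1$, the objectives in (5) and (6) tend to infinity as $|\lambda|\to\infty$. The objective in (6) also does so when some $x_i(\lambda)\to0$. Both programs therefore have minimisers, and these satisfy $x(\lambda)>0$.

**Part (i).** By (4), Lemma 6.1 applies with $\nu=\mathbf 1_e$, $g=g^0$ and $\lambda=\lambda^0$. It gives $R_e(T\omega^0)\le\rho_0\,c^*(v,T)$ for every $e$ and $T$. This proves (P2), and the case $T=\mathbf 1$ proves (P1).

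**Part (ii).** Put $\omega:=\omega^{x(\lambda)}$. By (16), the first-order conditions of (5) say that $R_e(\omega)\le\alpha c^*$, with equality whenever $\lambda_e>\lambda^0_e$. This proves (P1).

Apply Lemma 6.1 with $\nu=\lambda-\lambda^0$, $g=x(\lambda)$ and $T=\mathbf 1$. It gives $2\alpha|\nu|\le|\nu|+\sqrt{|\nu||\lambda|}$, and hence $|\nu|\le|\lambda|/(2\alpha-1)^2$. Therefore
$$|\lambda|\le\frac{|\lambda^0|}{1-(2\alpha-1)^{-2}}\le\kappa_\alpha^2(K-1).$$
Since $x(\mathbf 1_e)\le x(\lambda^0)\le x(\lambda)$, we may apply Lemma 6.1 again with $\nu=\mathbf 1_e$. For all $e$ and $T$, it gives
$$R_e(T\omega)\le\tfrac12\big(1+\kappa_\alpha\sqrt{K-1}\big)\,c^*(v,T),$$
which proves (P2).

**Part (iii).** For $e=\{i,j\}$, put $\pi_e:=w_e\big(x_i(\lambda)^{-2}+x_j(\lambda)^{-2}\big)$. The first-order conditions of (6) are
$$R_e(t^\circ\omega)\le1-\pi_e,\qquad\text{with equality whenever }\lambda_e>0.\tag{17}$$
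This proves (P1).

Multiply (17) by $\lambda_e$ and sum over $e$. Using (16) and $\sum_e\lambda_e\pi_e=K$, we get
$$|\lambda|=\frac{\Phi(\lambda)}{\alpha c^*}+K\le\frac{|\lambda|}{\alpha}+K.$$
Thus $|\lambda|\le\Lambda:=K\alpha/(\alpha-1)$. The vector $\nu=\mathbf 1_e/\pi_e$ satisfies $x(\nu)\le x(\lambda)$, so Lemma 6.1 gives
$$R_e(T\omega)\le\tfrac12\big(1+\sqrt{\pi_e\Lambda}\big)\,c^*(v,T).\tag{18}$$

The map $\theta\mapsto\sum_i\min\{t^\circ\omega_{i,m},\theta\omega^0_{i,m}\}$ is continuous and nondecreasing, is at most $\theta$, and reaches $t^\circ$. So $\theta_m(t)$ is well defined, nondecreasing and at least $t$. Hence $P$ is nondecreasing, and
$$P_{i,m}(t)\ge\min\big\{t\,\omega^0_{i,m},\ \max\{t,t^\circ\}\,\omega_{i,m}\big\}\qquad\text{for all }t.$$

Now let $c^*(v,T)\le1/\rho$. The reciprocal of a minimum is at most the sum of the reciprocals. Combining this with part (i), (17) and (18), we obtain
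$$R_e(P(T))\le R_e(T\omega^0)+\min\{R_e(t^\circ\omega),R_e(T\omega)\}\le\frac{\rho_0}{\rho}+\min\Big\{1-\pi_e,\ \frac{1+\sqrt{\pi_e\Lambda}}{2\rho}\Big\}.$$

If $\pi_e\ge\rho_0/\rho$, the first term of the minimum shows that $R_e(P(T))\le1$.

Otherwise, put $r:=(\rho_0\Lambda/4)^{1/3}$, so that $\rho=\rho_0+\frac12+r$. Then $\frac12\sqrt{\pi_e\Lambda}\le\sqrt{r^3/\rho}\le r$, and the second term of the minimum gives
$$R_e(P(T))\le\frac{\rho_0+\frac12+r}{\rho}=1.$$
This proves (P2). ∎
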